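\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{Reversibility-Based Generative Sampling without Tightness:\\ a Spectral Gap Criterion and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative sampler can be trained by making a Markov transition from its output indistinguishable, in Maximum Mean Discrepancy (MMD), from the reversed transition. Li, Wang and Zhang proved that a vanishing loss gives weak convergence to the target if the generated laws are tight and the chain has a continuous positive transition density. We determine when these hypotheses can be removed, and we make the conclusion quantitative. On a noncompact space, every MMD kernel allowed in their theorem fails without tightness. For a class of chains that contains theirs and the usual Metropolis--Hastings chains, some bounded kernel succeeds if and only if the chain has a spectral gap, and a rank-one correction of the original kernel is then enough. We also give an exact criterion for all reversible Feller chains on discrete, continuous or hybrid spaces. For random-walk Metropolis with a spectral gap and a polynomially bounded energy gradient, the corrected loss $\cL$ bounds the bounded-Lipschitz error of every distribution by $C\cL^{1/(2s)}$ for Sobolev kernels of order $s$, and by $C/\log(1/\cL)$ for inverse multiquadric kernels. In dimension at least two, these rates are optimal for every smooth, respectively analytic, target in the class.
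\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} generative sampler; detailed balance; maximum mean discrepancy; spectral gap

\noindent\textbf{\textit{Mathematics Subject Classification:}} 60J22; 60B10; 46E22; 68T07}

\section{Introduction}

Many computations in statistical physics and Bayesian inference need samples from a Boltzmann law $\pi\propto e^{-H}$ whose normalizing constant is unknown. Markov chain Monte Carlo (MCMC) produces them sequentially, and successive samples may be strongly correlated. A trained generator produces independent samples \cite{noe,wu}, but they come from an approximate law $\mu$. Since $\pi$ is not available for comparison, the training loss is often the only evidence that $\mu$ is accurate.

Li, Wang and Zhang \cite{lwz} introduced a loss that requires neither the density of $\mu$ nor the gradient of $H$. Given a chain $P$ in detailed balance with $\pi$, they draw $X\sim\mu$ and $Y\sim P(X,\cdot)$ and minimize
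\begin{equation}\label{eq:intro}
 \cL_k(\mu)=\mathrm{MMD}_k^2\big(\mathrm{Law}(X,Y),\,\mathrm{Law}(Y,X)\big).
\end{equation}
Their main theorem \cite[Theorem 4.1]{lwz} concerns $\R^d$ and continuous, integrally strictly positive definite kernels that vanish at infinity. It states that $\cL_k(\mu_n)\to0$ implies weak convergence to $\pi$, provided that the generated laws form a tight family and $P$ has a continuous, strictly positive density. The first hypothesis assumes that the generator loses no mass to infinity. The second excludes Metropolis chains, whose rejections create atoms. No rate is given.

The closest general results concern kernel Stein discrepancies. Gorham and Mackey \cite{gm} found that rapidly decaying kernels can miss escaping mass, and enforced tightness with a coercive test function. Hodgkinson, Salomone and Roosta \cite{hsr} extended this sufficient condition to general Markov generators. Simon-Gabriel et al.\ \cite{sg} studied sequences whose mass diffuses unseen by kernels that vanish at infinity. Barp et al.\ \cite{barp} proved that, for bounded kernels, separating the target is equivalent to controlling tight sequences. They also showed that bounded test functions can enforce tightness, and built such functions for the Langevin operator under conditions on $\nabla H$. More recently, Brunswic \cite{brunswic} bounded the error of generative flows by balance losses that involve densities. These works do not identify the chains for which a suitable kernel in \eqref{eq:intro} exists, or the accuracy that a given value of \eqref{eq:intro} guarantees.

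In this paper, we answer both questions by studying the corrected loss
\begin{equation}\label{eq:corrected}
 \cL_{k_0+g\otimes g}(\mu)=\cL_{k_0}(\mu)+\big(\mathbb E[g(X,Y)-g(Y,X)]\big)^2,
\end{equation}
where $k_0$ is a kernel as in \cite{lwz} and $g$ is one bounded continuous function. The results are as follows.
\begin{itemize}
\item \textbf{Limits of the original loss.} Positivity of the transition density can be replaced by uniqueness of the reversible law. Without tightness, the possible vague limits on a noncompact space are exactly the measures $c\pi$ with $0\le c\le1$ (Theorem~\ref{th:base}).
\item \textbf{An exact criterion.} Tightness can be dropped for some bounded kernel if and only if the chain has positive conductance at infinity. For chains of Metropolis type, this is equivalent to a spectral gap. One function $g$ then makes \eqref{eq:corrected} work for every $k_0$ (Theorems~\ref{th:criterion} and~\ref{th:main}).
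\item \textbf{An explicit correction.} For random-walk Metropolis on a super-exponential target, the choice $g(x,y)=\tanh\big((H(x)-H(y))/4\big)$ works whenever any bounded kernel does (Proposition~\ref{prop:energy}).
\item \textbf{Sharp rates.} For random-walk Metropolis we bound the distance to $\pi$ by the corrected loss, with no assumption on $\mu$. We prove matching lower bounds for Mat\'ern and inverse multiquadric kernels (Theorems~\ref{th:upper} and~\ref{th:lower}).
\end{itemize}
Theorems~\ref{th:base} and~\ref{th:criterion} adapt ideas of \cite{gm,sg,barp} to this loss. The main new results are Theorems~\ref{th:main}, \ref{th:upper} and~\ref{th:lower}.

Section~\ref{sec:prelim} fixes the class of chains, and Section~\ref{sec:framework} describes the loss and its correction. Section~\ref{sec:theory} contains the theorems. Section~\ref{sec:examples} applies them to the three benchmarks of \cite{lwz}, and Section~\ref{sec:conclusion} lists what remains open. Two regularity lemmas are proved in the appendix.

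\section{Preliminaries}\label{sec:prelim}

This section collects the assumptions and the facts about reversible chains that we use.

\subsection{Detailed Balance and Probability Currents}

The state space $\cS$ is locally compact, second countable and Hausdorff. Examples are $\R^d$, countable sets and their products. We write $z=(x,y)\in\cS^2$ and $\tau(x,y)=(y,x)$. Weak convergence, tested on $C_b$, is denoted by $\Rightarrow$. Vague convergence is tested on $C_0$. For a signed measure, $\|\cdot\|_\TV$ is the total mass of its variation.

Let $P$ be a Markov transition kernel that is Feller, meaning $PC_b\subset C_b$. The \emph{current} of a finite measure $\mu$ is
\[
 J_\mu=\mu\otimes P-\tau_\#(\mu\otimes P),\qquad(\mu\otimes P)(dx,dy)=\mu(dx)P(x,dy).
\]
Thus $J_\mu=0$ is detailed balance. \emph{We assume throughout that $\pi$ is the unique probability measure with $J_\pi=0$.} Without uniqueness, no loss of the form \eqref{eq:intro} identifies $\pi$. Uniqueness holds for every irreducible $\pi$-reversible chain. With $Q=\pi\otimes P$, we have
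\begin{equation}\label{eq:ac}
 J_{f\pi}(dx,dy)=(f(x)-f(y))\,Q(dx,dy).
\end{equation}

The spectral gap and the conductance are
\[
 \mathrm{gap}(P)=\inf_{\pi(f)=0,\ \pi(f^2)=1}\pi\big(f\,(f-Pf)\big),\qquad
 h=\inf_{0<\pi(B)\le1/2}\frac{Q(B\times B^c)}{\pi(B)}.
\]
We say that $P$ has a spectral gap if $\mathrm{gap}(P)>0$.

\begin{proposition}[Cheeger's inequality \cite{ls}]\label{prop:cheeger}
Every reversible Markov kernel satisfies $h^2/8\le\mathrm{gap}(P)\le2h$.
\end{proposition}

\subsection{Chains of Metropolis Type}

\begin{definition}
The chain is of \emph{Metropolis type} if $\pi$ has full support and
\[
 P(x,\cdot)=A(x,\cdot)+r(x)\delta_x,
\]
where $A$ is a sub-Markov kernel, $A(x,\cdot)\ll\pi$ for all $x$, and $x\mapsto A(x,\cdot)$ is continuous in total variation. We put $a=1-r$.
\end{definition}

By Scheff\'e's lemma, this class contains the chains of \cite[Theorem 4.1]{lwz}. It also contains the Metropolis--Hastings chains with a continuous proposal density and a continuous positive target density, and all irreducible reversible chains on countable sets. It is closed under powers, because decomposing at the first move gives
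\begin{equation}\label{eq:first}
 P^n=r^nI+\sum_{j=0}^{n-1}r^jAP^{n-1-j}.
\end{equation}
We have $Q(B\times B^c)\le\pi(B)\sup_Ba$, and $a$ is continuous. Shrinking an open set $B$ to a point therefore yields
\begin{equation}\label{eq:accept}
 a(x)\ge h\qquad\text{whenever }\pi(\{x\})=0.
\end{equation}

Our main example is the random-walk Metropolis kernel $M$ for $\pi(dx)=e^{-H(x)}dx$ on $\R^d$. With $q$ the density of $\mathcal N(0,\sigma^2I)$, its accepted moves have density
\[
 p_1(x,y)=q(y-x)\min\{1,e^{H(x)-H(y)}\}.
\]
As in \cite{lwz}, we allow $P=M^m$ for any fixed $m\ge1$. In this setting $A$, $r$ and $h$ always refer to $M$, and $p_m(x,\cdot)$ is the density of $P(x,\cdot)-r(x)^m\delta_x$.

The operator $M$ is nonnegative on $L^2(\pi)$, as observed in \cite{bax}. Indeed, $q(y-x)\min\{e^{-H(x)},e^{-H(y)}\}$ is a product of positive semidefinite kernels. Hence $I-M\le I-M^m\le m(I-M)$, so $M$ has a spectral gap if and only if $M^m$ does. Finally, a displacement under $P$ is at most the sum of $m$ proposal lengths, and so
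\begin{equation}\label{eq:moments}
 \sup_x\int|y-x|^\ell\,P(x,dy)<\infty\qquad\text{for every }\ell\ge0.
\end{equation}

\section{A Corrected Framework Based on Reversibility}\label{sec:framework}

We first write the loss in dual form, and then describe the term to be added.

\subsection{The Objective and Its Test Functions}

An \emph{MMD kernel} is a bounded, continuous, positive semidefinite kernel $k$ on $\cS^2$. Its reproducing kernel Hilbert space is $\cH_k$. For bounded measurable $G$ on $\cS^2$, define
\[
 \cT G(x)=\int\big(G(x,y)-G(y,x)\big)P(x,dy).
\]
This is Stein's operator for an exchangeable pair \cite{stein}. It satisfies $J_\mu(G)=\mu(\cT G)$ and $\pi(\cT G)=0$. By the dual form of the MMD \cite{gretton},
\begin{equation}\label{eq:dual}
 \cL_k(\mu)=\iint k\,dJ_\mu\,dJ_\mu=\Big(\sup_{\|G\|_{\cH_k}\le1}\mu(\cT G)\Big)^2.
\end{equation}

The Feller property makes $x\mapsto\delta_x\otimes P(x,\cdot)$ weakly continuous, so $\cT$ maps $C_b(\cS^2)$ into $C_b(\cS)$. It also maps $C_0(\cS^2)$ into $C_0(\cS)$: if $|G|\le\eta$ outside $K\times K$, then $|\cT G|\le2\eta$ outside $K$. Likewise $\mu\mapsto\mu\otimes P$ is weakly continuous, and hence so is $\cL_k$.

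\begin{definition}
An MMD kernel $k$ is \emph{convergence determining} if, for every sequence of probability measures, $\cL_k(\mu_n)\to0$ is equivalent to $\mu_n\Rightarrow\pi$. An MMD kernel $k_0$ is a \emph{base kernel} if $\cH_{k_0}\subset C_0(\cS^2)$ and $\iint k_0\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$.
\end{definition}

By continuity of $\cL_k$, only the implication from the loss to weak convergence is in question. Base kernels are the kernels of \cite[Theorem 4.1]{lwz}, with integral strict positive definiteness understood as in \cite{sg}. They always exist: take $\sum_j2^{-j}G_j\otimes G_j$ with $(G_j)$ dense in the unit ball of $C_0(\cS^2)$.

\subsection{The Rank-One Correction}

\begin{definition}
A \emph{witness} is a function $g\in C_b(\cS^2)$ such that $\cT g\ge c$ outside a compact set, for some $c>0$.
\end{definition}

A witness responds with the same sign to all distant mass, so contributions from different regions cannot cancel. The kernel $k=k_0+g\otimes g$ satisfies $g\in\cH_k$ and has the loss \eqref{eq:corrected}. On a batch of $n$ independent pairs, the correction adds
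\[
 \Big(\frac1n\sum_{i=1}^n\big[g(X_i,Y_i)-g(Y_i,X_i)\big]\Big)^2
\]
to the $V$-statistic of \cite{lwz}. Its population value is zero at $\pi$, so the minimizer is unchanged.

We insist on bounded kernels because the loss can then be estimated uniformly in $\mu$. The $V$-statistic $\widehat\cL_k$ is the squared norm of an average of $n$ independent vectors in $\cH_k$, each of squared norm at most $4\sup|k|$. Hence $\mathbb E|\widehat\cL_k^{1/2}-\cL_k^{1/2}|^2\le4\sup|k|/n$.

\section{Theoretical Analysis}\label{sec:theory}

We characterize the kernels that work, then the chains for which such kernels exist, and finally the rates.

\subsection{Weak Convergence without Tightness}

\begin{lemma}\label{lem:escape}
If $\cH_k$ contains no witness, there are probability measures $\nu_n$ with $\cL_k(\nu_n)\to0$ and $\nu_n\to0$ vaguely.
\end{lemma}

\begin{proof}
The space is noncompact, since otherwise $0$ is a witness. Fix a compact set $K$. Let $v_\nu\in\cH_k$ represent the functional $G\mapsto\nu(\cT G)$, so that $\|v_\nu\|^2=\cL_k(\nu)$. The vectors $v_\nu$, with $\nu$ a probability measure on $K^c$, form a convex set. Let $v$ be the element of least norm in its closure. Then
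\[
 \cT v(x)=\langle v,v_{\delta_x}\rangle\ge\|v\|^2\qquad(x\notin K).
\]
Since $v$ is not a witness, $v=0$. So there are laws on $K^c$ with arbitrarily small loss. Now let $K$ run through a compact exhaustion of $\cS$.
\end{proof}

\begin{theorem}\label{th:base}
Let $k_0$ be a base kernel.
\begin{enumerate}[(i)]
\item If $\cL_{k_0}(\mu_n)\to0$, every vague limit point of $(\mu_n)$ has the form $c\pi$ with $0\le c\le1$. If $(\mu_n)$ is also tight, then $\mu_n\Rightarrow\pi$.
\item If $\cS$ is noncompact, every $c\in[0,1]$ occurs. In particular, $k_0$ is not convergence determining.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\mu_n\to\mu$ vaguely along a subsequence. For $G\in\cH_{k_0}$ we have $\cT G\in C_0$, so $J_\mu(G)=\lim\mu_n(\cT G)=0$. Thus $\iint k_0\,dJ_\mu\,dJ_\mu=0$, which gives $J_\mu=0$ and $\mu=c\pi$. Tightness forces $c=1$, and vague convergence to a probability measure is weak convergence. Every subsequence has a vaguely convergent subsequence, so (i) follows.

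If $\cS$ is noncompact, $\cT\cH_{k_0}\subset C_0$ shows that $\cH_{k_0}$ contains no witness. Take $\nu_n$ from Lemma~\ref{lem:escape} and set $\mu_n=c\pi+(1-c)\nu_n$. Then $J_{\mu_n}=(1-c)J_{\nu_n}$, which proves (ii).
\end{proof}

Part (i) contains \cite[Theorem 4.1]{lwz}. On $\R^d$, the laws in (ii) can be given smooth positive densities: convolve them with sufficiently narrow Gaussians and use the weak continuity of the loss.

\begin{theorem}\label{th:criterion}
If an MMD kernel $k$ is convergence determining, then $\cH_k$ contains a witness. The converse holds whenever $k$ is the sum of a base kernel and another MMD kernel.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:escape}. For the converse, scale a witness $g\in\cH_k$ so that $F=\cT g-1$ is nonnegative outside a compact set. Suppose that $\cL_k(\mu_n)\to0$. Then $\mu_n(F)\to-1$ by \eqref{eq:dual}. By Theorem~\ref{th:base}, any vaguely convergent subsequence has a limit $c\pi$. The function $F^-$ is continuous with compact support, and $F^+$ is continuous and nonnegative. Along that subsequence, therefore,
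\[
 -1=\lim\mu_n(F)\ge c\,\pi(F^+)-c\,\pi(F^-)=-c.
\]
Hence $c=1$, and $\mu_n\Rightarrow\pi$.
\end{proof}

\subsection{Existence of a Convergence Determining Kernel}

Let $\cS$ be noncompact. We define the \emph{conductance at infinity} by
\[
 h_\infty=\sup_{K\text{ compact}}\ \inf\big\{\tfrac12\|J_\mu\|_\TV:\ \mu\text{ a probability measure},\ \mu(K)=0\big\}.
\]
For $\mu=\pi(\cdot\mid B)$, the quantity $\frac12\|J_\mu\|_\TV$ equals $Q(B\times B^c)/\pi(B)$, by \eqref{eq:ac}.

The next lemma is in the spirit of the duality between isoperimetry and bounded flows \cite{strang,bw}. Here the flow must be continuous, and its divergence must be bounded below at every distant point. We therefore apply duality on compact sets and join the resulting flows.

\begin{lemma}\label{lem:flow}
A witness exists if and only if $h_\infty>0$.
\end{lemma}

\begin{proof}
If $\cT g\ge c>0$ outside $K$ and $\mu(K)=0$, then $\|g\|_\infty\|J_\mu\|_\TV\ge\mu(\cT g)\ge c$. Hence $h_\infty>0$.

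Conversely, suppose that $\|J_\mu\|_\TV\ge b>0$ for all probability measures with $\mu(K)=0$. Fix a relatively compact open set $U\supset K$.

\emph{Step 1: compact sets.} Let $F\subset U^c$ be compact and nonempty. We claim that some $G\in C_b(\cS^2)$ satisfies $\|G\|_\infty\le1$ and $\cT G>b/2$ on $F$. If not, the convex set $\{(\cT G)|_F:\|G\|_\infty\le1\}$ misses the open convex set $O=\{f\in C(F):\min f>b/2\}$. By the Hahn--Banach and Riesz theorems, there is a nonzero signed measure $\mu$ on $F$ with $\mu(\cT G)\le\mu(f)$ for all such $G$ and all $f\in O$. Adding a nonnegative function preserves $O$, so $\mu\ge0$. After normalizing $\mu$, we get
\[
 \|J_\mu\|_\TV=\sup_{\|G\|_\infty\le1}\mu(\cT G)\le b/2,
\]
a contradiction.

\emph{Step 2: an exhaustion function that rarely increases much.} Let $\eta=b/32$. For compact $F$, the family $\{P(x,\cdot):x\in F\}$ is weakly compact, hence tight. So there are compact sets $K_j\subset\operatorname{int}K_{j+1}$, $j\ge1$, that cover $\cS$ and satisfy $P(x,K_{j+1})\ge1-\eta$ for $x\in K_j$. Choose continuous $f_j$ with $1_{K_j}\le f_j\le1_{K_{j+1}}$, and put
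\[
 \rho=\frac\eta2\sum_{j\ge1}(1-f_j).
\]
The sum is locally finite. If $j$ is the first index with $x\in K_j$, then $j-2\le2\rho(x)/\eta\le j-1$. Thus $\rho$ is continuous, its sublevel sets are compact, and
\begin{equation}\label{eq:slow}
 P\big(x,\{y:\rho(y)>\rho(x)+\eta\}\big)\le\eta\qquad\text{for all }x.
\end{equation}

\emph{Step 3: joining the flows.} For each integer $n\ge0$, let $G_n$ be given by Step 1 for $F=\{\rho\le n+1\}\setminus U$, with $G_n=0$ if this set is empty. Define $G_t$ for real $t\ge0$ by linear interpolation. Then $\|G_t\|_\infty\le1$ and $\|G_t-G_{t'}\|_\infty\le2|t-t'|$. Moreover, $\cT G_t(x)\ge b/2$ whenever $x\notin U$ and $\rho(x)\le t$. Set
\[
 g(x,y)=G_{\max\{\rho(x),\rho(y)\}}(x,y).
\]
This function is continuous and bounded by one. Fix $x\notin U$ and let $t=\rho(x)$. The integrands of $\cT g(x)$ and $\cT G_t(x)$ differ by at most $4\eta$ when $\rho(y)\le t+\eta$, and by at most $4$ otherwise. By \eqref{eq:slow}, $\cT g(x)\ge b/2-8\eta=b/4$.
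\end{proof}

\begin{lemma}\label{lem:gap}
Let $P$ be of Metropolis type. Then $h_\infty\ge h$. If some MMD kernel is convergence determining, then $h>0$.
\end{lemma}

\begin{proof}
Choose a compact $K$ with $\pi(K)\ge1/2$, and let $\mu(K)=0$. Write $\mu=f\pi+\mu_s$, where $\mu_s$ is carried by a $\pi$-null set $Z$. On $Z^c\times Z^c$, the current is given by \eqref{eq:ac}. Since $\pi(f>0)\le1/2$, its variation there is
\[
 \int|f(x)-f(y)|\,dQ=2\int_0^\infty Q\big(\{f>t\}\times\{f\le t\}\big)\,dt\ge2h\,\pi(f).
\]
On $Z\times Z^c$ the current equals $\mu_s\otimes A$, whose mass is $\mu_s(a)\ge h\mu_s(\cS)$ by \eqref{eq:accept}. The set $Z^c\times Z$ contributes the same variation. Hence $\|J_\mu\|_\TV\ge2h$, and $h_\infty\ge h$.

Now let $k$ be convergence determining, and suppose that $h=0$. There are sets $B_n$ with $0<\pi(B_n)\le1/2$ such that $\mu_n=\pi(\cdot\mid B_n)$ satisfies $\|J_{\mu_n}\|_\TV\to0$. Since $k$ is bounded, $\cL_k(\mu_n)\to0$, and so $\mu_n\Rightarrow\pi$. By Skorokhod's theorem, take $X_n\sim\mu_n$ and $X\sim\pi$ with $X_n\to X$ almost surely. Then
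\[
 \|\mu_nA-\pi A\|_\TV\le\mathbb E\|A(X_n,\cdot)-A(X,\cdot)\|_\TV\to0.
\]
The first marginal of $J_{\mu_n}$ is $a\mu_n-\mu_nA$, and invariance gives $\pi A=a\pi$. Therefore $\|a\mu_n-a\pi\|_\TV\to0$, and in particular $\int_{B_n^c}a\,d\pi\to0$.

On the other hand, $a>0$ everywhere. Indeed, $a(x)=0$ would give $J_{\delta_x}=0$ and $\pi=\delta_x$, contrary to full support. Choose $\eta>0$ with $\pi(a<\eta)\le1/4$. Then $\int_{B_n^c}a\,d\pi\ge\eta/4$ for all $n$, a contradiction.
\end{proof}

These lemmas give the main qualitative result.

\begin{theorem}\label{th:main}
Let $\cS$ be noncompact, and let $P$ be a Feller chain whose unique reversible law is $\pi$. The following are equivalent:
\begin{enumerate}[(i)]
\item some MMD kernel is convergence determining;
\item $h_\infty>0$;
\item there is $g\in C_b(\cS^2)$ such that, for every base kernel $k_0$ and every sequence of probability measures,
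\[
 \cL_{k_0+g\otimes g}(\mu_n)\to0\quad\Longleftrightarrow\quad\mu_n\Rightarrow\pi.
\]
\end{enumerate}
Any witness can serve as $g$. If $P$ is of Metropolis type, these conditions are also equivalent to
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item $P$ has a spectral gap.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:criterion} and Lemma~\ref{lem:flow} show that (i) implies (ii), and that (ii) implies (iii) with any witness. Base kernels exist, so (iii) implies (i). For chains of Metropolis type, Lemma~\ref{lem:gap} and Proposition~\ref{prop:cheeger} show that (i) implies (iv) and that (iv) implies (ii).
\end{proof}

For example, random-walk Metropolis on a Cauchy target has $h=0$, as the sets $B=(R,\infty)$ show. No bounded MMD kernel removes the tightness hypothesis for that chain.

\subsection{Explicit Witnesses}

The proof of Lemma~\ref{lem:flow} is not constructive. A drift function gives a formula.

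\begin{lemma}\label{lem:drift}
Let $V>0$ be continuous, with $PV\le\lambda V$ outside a compact set for some $\lambda\in(0,1)$. Then $g(x,y)=\dfrac{V(x)-V(y)}{V(x)+V(y)}$ is a witness.
\end{lemma}

\begin{proof}
The function $t\mapsto(1-t)/(1+t)$ is convex and decreasing on $[0,\infty)$. Jensen's inequality with $t=V(y)/V(x)$ gives $\cT g\ge2(1-\lambda)/(1+\lambda)$ outside the compact set.
\end{proof}

The choice $V=e^{H/2}$ gives
\[
 g_H(x,y)=\tanh\frac{H(x)-H(y)}4,
\]
which uses only energy differences. The drift computation in the next proof is that of Jarner and Hansen \cite{jh}.

\begin{proposition}\label{prop:energy}
Let $P=M^m$, with $H\in C^1(\R^d)$ and $\frac{x}{|x|}\cdot\nabla H(x)\to\infty$ as $|x|\to\infty$. The following are equivalent: (a) some MMD kernel is convergence determining; (b) $\limsup_{|x|\to\infty}r(x)<1$; (c) $g_H$ is a witness.
\end{proposition}

\begin{proof}
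By Theorem~\ref{th:main}, (c) implies (a), and (a) implies that $M$ has a spectral gap. Then (b) follows from \eqref{eq:accept}.

Assume (b), and let $V=e^{H/2}$. We have
\[
 \frac{MV(x)}{V(x)}=r(x)+\int q(y-x)e^{-|H(y)-H(x)|/2}\,dy.
\]
Fix $D>0$, and let $\Lambda(x)$ be the infimum of the radial derivative of $H$ on $\{y:|y|\ge|x|-D\}$. For large $|x|$, the integral of $e^{-|H(y)-H(x)|/2}$ along any radial half-line in this region is at most $4/\Lambda(x)$. The ball $\{|y-x|\le D\}$ subtends a solid angle $O(|x|^{1-d})$. In polar coordinates, its contribution to the integral is therefore $O(1/\Lambda(x))$, which tends to zero. The complement of the ball contributes at most $\int_{|w|>D}q$. As $D$ is arbitrary, the integral tends to zero.

Since also $MV\le2V$, we obtain $MV\le\lambda V+b$ for some $\lambda<1$ and $b<\infty$. Hence $PV\le\lambda V+mb$. Because $V\to\infty$, Lemma~\ref{lem:drift} gives (c).
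\end{proof}

\subsection{Rates of Convergence}

Put $\jb x=(1+|x|^2)^{1/2}$, and call a function \emph{tempered} if it is bounded by $C\jb x^\kappa$ for some $C$ and $\kappa$. From now until the end of Section~\ref{sec:theory}, we assume:
\begin{quote}
\textbf{(R)} $P=M^m$ on $\R^d$, the energy $H$ is $C^1$ with tempered gradient, and $M$ has a spectral gap.
\end{quote}
By Theorem~\ref{th:main}, the gap is necessary for any error bound that holds for all $\mu$ and vanishes with the loss. We call a witness \emph{regular} if it is $C^2$ with tempered first and second derivatives. If $g_H$ is a witness and $H$ is $C^2$ with tempered Hessian, then $g_H$ is regular. The following two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:regular}
Under (R), a regular witness exists.
\end{lemma}

\begin{lemma}\label{lem:poisson}
Under (R), there are $C$ and $\kappa$ with the following property. If $\|f\|_\infty\le1$ and $\operatorname{Lip}f\le1$, then $u-Pu=f-\pi(f)$ has a locally Lipschitz solution with $|u(x)|+|\nabla u(x)|\le C\jb x^\kappa$ almost everywhere.
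\end{lemma}

Let $g$ be any regular witness, and let $k=k_0+g\otimes g$, where
\[
 k_0(z,z')=\int_{\R^{2d}}e^{i\omega\cdot(z-z')}\varphi(\omega)\,d\omega
\]
and $\varphi$ is positive, even and integrable. Then
\begin{equation}\label{eq:fourier}
 \cL_k(\mu)=\int|\widehat{J_\mu}(\omega)|^2\varphi(\omega)\,d\omega+J_\mu(g)^2.
\end{equation}
The bounded-Lipschitz distance $d_\BL(\mu,\pi)$ is the supremum of $|\mu(f)-\pi(f)|$ over the functions $f$ of Lemma~\ref{lem:poisson}. It metrizes weak convergence. The largest error compatible with a given loss is
\[
 \Omega(\varepsilon)=\sup\big\{d_\BL(\mu,\pi):\ \mu\text{ a probability measure},\ \cL_k(\mu)\le\varepsilon^2\big\}.
\]

\subsubsection{Upper bounds}

\begin{theorem}\label{th:upper}
Assume (R). For all sufficiently small $\varepsilon>0$:
\begin{enumerate}[(i)]
\item if $\varphi(\omega)\ge c\jb\omega^{-2s}$ with $c>0$ and $s>d$, then $\Omega(\varepsilon)\le C\varepsilon^{1/s}$;
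\item if $\varphi(\omega)\ge ce^{-b|\omega|^\alpha}$ with $c,b,\alpha>0$, then $\Omega(\varepsilon)\le C(\log(1/\varepsilon))^{-1/\alpha}$.
\end{enumerate}
The constant $C$ depends only on $d,H,\sigma,m,\varphi$ and $g$.
\end{theorem}

The proof uses the Poisson equation, as in the generator form of Stein's method \cite{barbour}, together with smoothing, as in comparisons of the ordinary MMD with transport distances \cite{vg}. Solutions of the Poisson equation may grow at infinity. To avoid a loss in the rate, we first extract a tail bound from the witness and then let the smoothing scale depend on position.

\begin{proof}
Let $\cL_k(\mu)\le\varepsilon^2$. In case (i), set $N=\varepsilon^{-1/s}$ and $\gamma=\min\{1,s-1\}$. In case (ii), set $N=(b^{-1}\log(1/\varepsilon))^{1/\alpha}$ and $\gamma=1$. For small $\varepsilon$ we have $N\ge1$ and
\begin{equation}\label{eq:band}
 \varepsilon\,\varphi(\omega)^{-1/2}\le C\big(\jb\omega/N\big)^{1+\gamma}\qquad(|\omega|\le N).
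\end{equation}
Indeed, the left side is at most $C(\jb\omega/N)^s$ in case (i), and at most $C\varepsilon^{1/2}\le CN^{-2}$ in case (ii). Below, $\kappa\ge1$ is a fixed, sufficiently large exponent, determined by $d$, $g$ and Lemma~\ref{lem:poisson}. The integer $\ell\ge1$ is arbitrary, and $\kappa$ does not depend on it.

\emph{Step 1: smoothing and cutoffs.} Fix a real, even Schwartz function $\zeta$ on $\R^{2d}$ with $\int\zeta=1$ and with $\widehat\zeta$ supported in the unit ball. Put $\zeta_L(z)=L^{2d}\zeta(Lz)$. Let $G$ be Lipschitz with compact support, and let $1\le L\le N$. Fourier inversion, Cauchy--Schwarz, \eqref{eq:fourier} and \eqref{eq:band} give
\begin{equation}\label{eq:smooth1}
 |J_\mu(G*\zeta_L)|\le CN^{-1-\gamma}\Big(\int_{|\omega|\le L}|\widehat G|^2\jb\omega^{2+2\gamma}d\omega\Big)^{1/2}\le CN^{-1-\gamma}L^\gamma\|G\|_{W^{1,2}}.
\end{equation}
If $G\in C_c^2$, evenness of $\zeta$ gives $\|G-G*\zeta_N\|_\infty\le CN^{-2}\|\nabla^2G\|_\infty$. Using $\|J_\mu\|_\TV\le2$ and the first inequality in \eqref{eq:smooth1}, we get
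\begin{equation}\label{eq:smooth2}
 |J_\mu(G)|\le CN^{-1-\gamma}\big(\|G\|_{W^{2,2}}+\|\nabla^2G\|_\infty\big).
\end{equation}

Fix a smooth radial function $\chi:\R^{2d}\to[0,1]$ that equals $1$ for $|z|\le2$ and $0$ for $|z|\ge2\sqrt2$. Put $\chi_R(z)=\chi(z/R)$. Then $\chi_R\circ\tau=\chi_R$. Also, $\chi_R(x,x)=0$ for $|x|\ge2R$, and $\chi_R(x,y)=1$ when $|x|\le R$ and $|y-x|\le R/2$. The functions
\begin{equation}\label{eq:partition}
 \psi_0=\chi_1,\qquad\psi_j=\chi_{2^j}-\chi_{2^{j-1}}\quad(j\ge1)
\end{equation}
are nonnegative and sum to one. For $j\ge1$, $\psi_j$ is supported in $\{2^j\le|z|\le3\cdot2^j\}$.

\emph{Step 2: tails.} Let $t(R)=\mu(|x|>R)$. We claim that
\begin{equation}\label{eq:tail}
 t(R)\le C_\ell\big(R^{-\ell}+N^{-1-\gamma}R^\kappa\big)\qquad(R>0).
\end{equation}
Choose $R_0\ge1$ such that $\cT g(x)\ge c_0>0$ for $|x|\ge R_0$. For $R\ge R_0$, write
\[
 \cT\big((1-\chi_R)g\big)(x)=(1-\chi_R(x,x))\,\cT g(x)+e_R(x).
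\]
The first term is at least $c_01_{\{|x|>2R\}}$, and
\[
 |e_R(x)|\le2\|g\|_\infty\int|\chi_R(x,y)-\chi_R(x,x)|\,P(x,dy).
\]
By \eqref{eq:moments}, $|e_R|\le C/R$ everywhere, and $|e_R(x)|\le C_\ell R^{-\ell}$ for $|x|\le R$. We also have $|J_\mu(g)|\le\varepsilon\le CN^{-1-\gamma}$. Since $g$ is regular, \eqref{eq:smooth2} gives $|J_\mu(\chi_Rg)|\le CN^{-1-\gamma}R^\kappa$. Integrating against $\mu$, we find
\[
 t(2R)\le CR^{-1}t(R)+C_\ell R^{-\ell}+CN^{-1-\gamma}R^\kappa\qquad(R\ge R_0).
\]
Starting from $t\le1$, induction on $\ell$ proves \eqref{eq:tail}. Radii below $2R_0$ are absorbed in $C_\ell$.

\emph{Step 3: truncating the Poisson solution.} Take $f$ and $u$ as in Lemma~\ref{lem:poisson}. Set $\beta=(\kappa+1)/\gamma$, and let $R=2^n\ge1$ be the largest power of two such that
\begin{equation}\label{eq:R}
 R^{2\kappa+\beta}\le N^\gamma.
\end{equation}
Put $G(x,y)=\chi_R(x,y)u(x)$. Then
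\[
 f(x)-\pi(f)-\cT G(x)=\int(1-\chi_R(x,y))\big(u(x)-u(y)\big)P(x,dy).
\]
The left side is bounded in absolute value by $2+2\|G\|_\infty\le CR^\kappa$. For $|x|\le R$, only steps with $|y-x|>R/2$ contribute to the right side, which is then $O(R^{-\ell})$ by \eqref{eq:moments}. Hence, by \eqref{eq:tail},
\[
 |\mu(f)-\pi(f)-J_\mu(G)|\le C_\ell R^{\kappa-\ell}+C_\ell N^{-1-\gamma}R^{2\kappa}.
\]
The second term is $O(1/N)$ by \eqref{eq:R}. So is the first for a large fixed $\ell$, because $2R>N^{\gamma/(2\kappa+\beta)}$. It remains to prove that $|J_\mu(G)|\le C/N$.

\emph{Step 4: smoothing on each shell.} Write $G=\sum_{j=0}^nG_j$, where $G_j(x,y)=\psi_j(x,y)u(x)$. Then
\[
 \|G_j\|_\infty+\operatorname{Lip}G_j+\|G_j\|_{W^{1,2}}\le C2^{\kappa j}.
\]
Let $L_j=2^{-\beta j}N$, which lies in $[1,N]$ by \eqref{eq:R}. By \eqref{eq:smooth1} and the choice of $\beta$,
\[
 |J_\mu(G_j*\zeta_{L_j})|\le C2^{-j}/N.
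\]
The remainder $E_j=G_j-G_j*\zeta_{L_j}$ satisfies $|E_j|\le C2^{\kappa j}/L_j$ everywhere. If $j\ge1$ and $|z|\le2^{j-1}$, then $z$ is at distance at least $2^{j-1}$ from the support of $G_j$. The decay of $\zeta$ then gives $|E_j(z)|\le C_\ell2^{(\kappa-\ell)j}/L_j$. Since $|z|\le2|x|+|y-x|$, the bounds \eqref{eq:moments} and \eqref{eq:tail} imply
\[
 |J_\mu|\big(|z|>2^{j-1}\big)\le2(\mu\otimes P)\big(|z|>2^{j-1}\big)\le C_\ell\big(2^{-\ell j}+N^{-1-\gamma}2^{\kappa j}\big).
\]
Consequently, for $0\le j\le n$,
\[
 |J_\mu(E_j)|\le C_\ell N^{-1}2^{(\kappa+\beta)j}\big(2^{-\ell j}+N^{-1-\gamma}2^{\kappa j}\big).
\]
Take $\ell>\kappa+\beta$ and sum over $j$. By \eqref{eq:R},
\[
 |J_\mu(G)|\le CN^{-1}\big(1+N^{-1-\gamma}R^{2\kappa+\beta}\big)\le C/N.
\]
No constant depends on $f$, $\mu$ or $\varepsilon$, so $\Omega(\varepsilon)\le C/N$.
\end{proof}

\begin{remark}
The witness is used only to prove \eqref{eq:tail}, and only for one fixed $\ell$. Suppose that the generated laws have uniformly bounded moments of that order. Markov's inequality then replaces Step 2, and the same rates hold for the uncorrected loss of \cite{lwz}.
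\end{remark}

\subsubsection{Optimality of the rates}

The acceptance probability is not smooth where $H(x)=H(y)$. We avoid this singularity by moving mass only along level sets of $H$.

Let $I=[-1,1]^d$, with points $\xi=(\xi_1,\xi')$. A \emph{level chart} is a $C^\infty$ diffeomorphism $\Theta$ from a neighborhood of $I$ onto an open subset of $\R^d$, such that $H\circ\Theta$ does not depend on $\xi_1$. If $d\ge2$, every smooth $H$ has a level chart: use $H$ as the last coordinate near a noncritical point, and rescale. This chart is real analytic if $H$ is. If $d=1$, an affine level chart exists whenever $H$ is constant on some interval.

\begin{theorem}\label{th:lower}
Assume (R), and suppose that a level chart exists. There is $c>0$ such that, for all sufficiently small $\varepsilon>0$:
\begin{enumerate}[(i)]
\item if $\varphi(\omega)\le C\jb\omega^{-2s}$ with $s>d$, then $\Omega(\varepsilon)\ge c\,\varepsilon^{1/s}$;
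\item if the chart is real analytic and $\int e^{b|\omega|}\varphi(\omega)\,d\omega<\infty$ for some $b>0$, then $\Omega(\varepsilon)\ge c/\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu$ be a signed measure on $I$ with $\nu(I)=0$ and $\nu\ge-d\xi$. For a small constant $c_1>0$ that does not depend on $\nu$, the measure $\mu=\pi+c_1\Theta_\#\nu$ is a probability measure. It satisfies
\begin{equation}\label{eq:perturb}
 J_\mu(G)=c_1\nu\big((\cT G)\circ\Theta\big),\qquad
 \cT G(x)=\int\big(G(x,y)-G(y,x)\big)p_m(x,y)\,dy.
\end{equation}
The map $\Theta^{-1}$ is Lipschitz on $\Theta(I)$. By Lipschitz extension,
\begin{equation}\label{eq:test}
 d_\BL(\mu,\pi)\ge c|\nu(f)|\qquad\text{if $|f|\le2$ and $\operatorname{Lip}f\le1$ on $I$}.
\end{equation}

In the formula for $p_1(\Theta(\xi),y)$, the acceptance factor lies in $[0,1]$ and does not depend on $\xi_1$. The other factor is the Gaussian $q(y-\Theta(\xi))$. Thus $\xi_1\mapsto p_1(\Theta(\xi),\cdot)$ is smooth with values in $L^1\cap L^2(\R^d)$, and each derivative is bounded uniformly in $\xi\in I$. By \eqref{eq:first},
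\[
 p_m(x,\cdot)=\sum_{j<m}r(x)^j(M^*)^{m-1-j}p_1(x,\cdot),\qquad r(x)=1-\int p_1(x,y)\,dy.
\]
Here $M^*v=rv+\int v(x)p_1(x,\cdot)\,dx$, which is bounded on $L^1$ and on $L^2$ by Young's inequality. Hence $\xi_1\mapsto p_m(\Theta(\xi),\cdot)$ has the same smoothness. If $\Theta$ is analytic, these formulas extend this map holomorphically and boundedly to a complex neighborhood of $[-1,1]$, uniformly in $\xi'$.

(i) Fix a nonzero $w\in C_c^\infty((-1,1)^d)$ with $0\le w\le1/2$. For large $n$, take
\[
 \nu=n^{-1}\partial_{\xi_1}\big[w(\xi)\sin(n\xi_1+\vartheta)\big]\,d\xi.
\]
Shifting $\vartheta$ by half a period changes the sign of $\nu$. By continuity, we can choose $\vartheta$ so that $J_\mu(g)=0$. The test function $f=n^{-1}\cos(n\xi_1+\vartheta)$ has $\nu(f)=n^{-1}\int w\sin^2(n\xi_1+\vartheta)\,d\xi$. So \eqref{eq:test} gives $d_\BL(\mu,\pi)\ge c/n$.

Let $G$ be a Schwartz function and $\ell\ge0$ an integer. Apply Leibniz's rule and Cauchy--Schwarz in $y$ to \eqref{eq:perturb}, and change variables $x=\Theta(\xi)$. This gives
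\[
 \sum_{i\le\ell}\big\|\partial_{\xi_1}^i[(\cT G)\circ\Theta]\big\|_{L^2(I)}\le C_\ell\|G\|_{W^{\ell,2}(\R^{2d})}.
\]
Integrating by parts $\ell$ times in $\xi_1$, we obtain $|J_\mu(G)|\le C_\ell n^{-\ell}\|G\|_{W^{\ell,2}}$. Equivalently,
\[
 \int|\widehat{J_\mu}|^2\jb\omega^{-2\ell}\,d\omega\le C_\ell n^{-2\ell}.
\]
H\"older's inequality between $\ell=0$ and $\ell=\lceil s\rceil$ gives $\cL_k(\mu)\le Cn^{-2s}$. Take $n$ to be a sufficiently large multiple of $\varepsilon^{-1/s}$.

(ii) Apply Carath\'eodory's theorem to the $n+1$ continuous functions
\[
 \xi_1,\ \dots,\ \xi_1^n,\qquad\int_{[-1,1]^{d-1}}\cT g(\Theta(\xi_1,\xi'))\,d\xi'.
\]
It gives a positive measure $\lambda_n$ on $[-1,1]$, of mass $2$ and with at most $n+2$ atoms, that integrates them as Lebesgue measure does. Take $\nu=(\lambda_n-d\xi_1)\otimes d\xi'$. Then $J_\mu(g)=0$. The distance from $\xi_1$ to the set of atoms is at least $1/(2n+4)$ on a set of length at least one. Using this distance in \eqref{eq:test} gives $d_\BL(\mu,\pi)\ge c/n$.

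Let $G_\omega(z)=e^{-i\omega\cdot z}$. Shrink the complex neighborhood above so that $|\operatorname{Im}\Theta|\le b/2$ on it. There, $\xi_1\mapsto\cT G_\omega(\Theta(\xi))$ is holomorphic and bounded by $Ce^{b|\omega|/2}$. Bernstein's theorem \cite[Theorem 8.2]{tref} says that a function holomorphic and bounded by one on a fixed neighborhood of $[-1,1]$ is within $Ce^{-cn}$ of a polynomial of degree at most $n$ on $[-1,1]$. The measure $\lambda_n-d\xi_1$ annihilates these polynomials. Hence
\[
 |\widehat{J_\mu}(\omega)|\le Ce^{-cn}e^{b|\omega|/2},\qquad\cL_k(\mu)\le Ce^{-2cn}.
\]
Take $n=\lceil C'\log(1/\varepsilon)\rceil$ with $C'$ large.
\end{proof}

Mat\'ern kernels on $\R^{2d}$ have $\varphi\asymp\jb\omega^{-2s}$, and the Laplacian kernel is the case $s=d+\frac12$. An inverse multiquadric $(c^2+|z-z'|^2)^{-p}$ with $c,p>0$ has
\[
 \varphi(\omega)\propto\int_0^\infty t^{p-1-d}e^{-c^2t-|\omega|^2/(4t)}\,dt.
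\]
This density is bounded below by a decaying exponential and has a finite exponential moment. Adding Gaussian kernels preserves both properties. Under (R) with $d\ge2$, the two theorems therefore give
\[
 \Omega(\varepsilon)\asymp
 \begin{cases}
 \varepsilon^{1/s}&\text{for Mat\'ern kernels and every smooth }H,\\[2pt]
 1/\log(1/\varepsilon)&\text{for inverse multiquadrics and every analytic }H.
 \end{cases}
\]
The laws constructed in Theorem~\ref{th:lower} agree with $\pi$ outside one compact set. Assuming tightness alone would not improve these rates.

\section{Examples}\label{sec:examples}

We now check the hypotheses for the three systems simulated in \cite{lwz}.

\subsection{Continuous System: Gaussian Mixtures}

For a finite mixture of nondegenerate Gaussians, $\nabla H(x)$ is a convex combination of the vectors $\Sigma_i^{-1}(x-x_i)$. Hence $x\cdot\nabla H(x)\ge c|x|^2$ and $|\nabla H(x)|\le C|x|$ for large $|x|$. It follows that all proposals of length at most one, in a cone of fixed aperture around $-x$, lower the energy. So $\limsup r<1$. By Proposition~\ref{prop:energy}, $g_H$ is a witness, and (R) holds by Theorem~\ref{th:main}. The energy is analytic and its Hessian grows at most quadratically, so $g_H$ is regular.

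The first experiment of \cite{lwz} uses $d=2$, $m=3$, and Gaussian kernels combined with an inverse multiquadric. For a positive sum of such kernels, the MMD loss alone can tend to zero while all mass escapes. After the correction by $g_H$, the worst-case error at loss $\cL$ has exact order $1/\log(1/\cL)$.

\subsection{Hybrid System: Double Wells}

Here $\cS=\R\times\{0,1,2\}$, and $H(x,i)$ equals $(x^2-c_i)^2$ up to a constant depending on $i$, with $(c_0,c_1,c_2)=(1,9,25)$. Two Metropolis--Hastings moves are used in \cite{lwz}. The first is a Gaussian step in $x$, possibly reflected. The second proposes $(x\sqrt{c_j/c_i},j)$ with $j\ne i$. Let each step choose between these moves with fixed positive probabilities. The resulting chain is reversible, Feller, irreducible and aperiodic. It is not of Metropolis type, because the second move is singular.

Take $V=e^{H/2}$. Since $H$ is even in $x$, the first move acts on $V$ as random-walk Metropolis does. Its drift ratio has upper limit below one, by the proof of Proposition~\ref{prop:energy}. For the second move, the ratio is at most $1+C\max_{j\ne i}e^{-|\Delta H|/2}$, and $|\Delta H|\to\infty$ as $|x|\to\infty$. Thus the mixture, and each of its powers, satisfies Lemma~\ref{lem:drift}. By Theorem~\ref{th:criterion}, $k_0+g_H\otimes g_H$ is convergence determining for every base kernel.

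\subsection{Discrete System: Ising Model}

A finite state space is compact, so no correction is needed. Theorem~\ref{th:base}(i) applies to every irreducible reversible chain and every strictly positive definite kernel. This includes single-spin Metropolis dynamics, whose transition matrix has zero entries.

\section{Conclusion}\label{sec:conclusion}

For chains of Metropolis type on a noncompact space, a spectral gap is exactly what is needed for some bounded reversibility loss to determine weak convergence. One additional scalar statistic then suffices. For random-walk Metropolis, the corrected loss bounds the error of every distribution, at optimal rates for Mat\'ern and inverse multiquadric kernels.

Several questions remain. For a purely Gaussian MMD kernel and an analytic level chart, our bounds place $\Omega(\varepsilon)$ between the orders $(\log(1/\varepsilon))^{-1}$ and $(\log(1/\varepsilon))^{-1/2}$, and they do not match. In dimension one, the lower bounds cover only energies that are constant on an interval. We have not tracked how the constants depend on the dimension. Finally, like the theorem of \cite{lwz}, our results describe what a small loss implies. They do not show that surrogate-gradient training makes the loss small.

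\appendix
\section{Regularity for random-walk Metropolis}\label{app}

Assume (R). In this appendix, $c$, $C$ and $\kappa$ may change from line to line. We use $\jb y\le C\jb x\jb{y-x}$ repeatedly.

The function $t\mapsto\min\{1,e^t\}$ is $1$-Lipschitz, and $\nabla H$ is tempered. Hence, for $j=1$, the density $p_j$ is locally Lipschitz and
\begin{equation}\label{eq:density}
 p_j(x,y)+|\nabla p_j(x,y)|\le C\jb x^\kappa e^{-c|y-x|^2}\quad\text{almost everywhere}.
\end{equation}
It follows that $A$ maps tempered measurable functions to locally Lipschitz functions with tempered gradients. The bounds depend only on the growth bound of the input. In particular, $r=1-A1$ has a tempered gradient. The recursion
\[
 p_{j+1}(x,y)=r(x)^jp_1(x,y)+p_j(x,y)r(y)+\int p_j(x,w)p_1(w,y)\,dw
\]
now gives \eqref{eq:density} for all $j\le m$, by induction.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Theorem~\ref{th:main} and Lemma~\ref{lem:flow} provide a witness $g$. Replacing it by $(g-g\circ\tau)/2$ does not change $\cT g$, so we may take $g$ antisymmetric. Let $\eta_\delta$ be a standard nonnegative radial mollifier on $\R^{2d}$ of radius $\delta\le1$. Then $g^\delta=g*\eta_\delta$ is antisymmetric, and
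\[
 \cT g^\delta(x)=2\iint\eta_\delta(v,w)\int g(x-v,y)\,p_m(x,y+w)\,dy\,dv\,dw.
\]
By \eqref{eq:density}, replacing $p_m(x,y+w)$ by $p_m(x-v,y)$ changes this by at most $C\delta\jb x^\kappa$. Fix this $\kappa$. We obtain
\[
 \cT g^\delta(x)\ge\inf_{|v|\le1}\cT g(x-v)-C\delta\jb x^\kappa.
\]
With the partition \eqref{eq:partition}, set $\delta_j=2^{-(\kappa+1)j}$ and $\tilde g=\sum_j\psi_jg^{\delta_j}$. This function is bounded and smooth, and its first two derivatives are tempered. Since $\sum_j|\nabla\psi_j(z)|\le C/\jb z$, we have
\[
 \sum_j|\psi_j(x,y)-\psi_j(x,x)|\le C|y-x|/\jb x.
\]
Also, $\psi_j(x,x)\ne0$ implies $2^j\asymp\jb x$. Using \eqref{eq:moments}, we conclude that
\[
 \cT\tilde g(x)\ge\sum_j\psi_j(x,x)\cT g^{\delta_j}(x)-\frac C{\jb x}\ge\inf_{|v|\le1}\cT g(x-v)-\frac C{\jb x}.
\]
So $\tilde g$ is a regular witness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
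Put $\bar f=f-\pi(f)$. The operator $M$ is nonnegative and has a spectral gap. Together with \eqref{eq:accept}, this gives $\lambda\in(0,1)$ such that $\sup r\le\lambda$ and $\|M^n\bar f\|_{L^2(\pi)}\le2\lambda^n$. The formula for $p_1$ gives
\[
 |Av(x)|\le\|q\|_\infty e^{H(x)}\|v\|_{L^1(\pi)}.
\]
By \eqref{eq:first}, $|M^n\bar f(x)|\le2\lambda^n+Cn\lambda^{n-1}e^{H(x)}$. Hence
\[
 |M^n\bar f(x)|\le\min\big\{2,\ Ce^{|H(x)|}\lambda^{n/2}\big\}.
\]
The sum of the right side over $n$ is at most $C(1+|H(x)|)$, which is tempered. So $u=\sum_{n\ge0}P^n\bar f$ converges absolutely and is tempered, uniformly in $f$. Dominated convergence gives $u-Pu=\bar f$ at every point. By \eqref{eq:first} again,
\[
 (1-r^m)\,u=\bar f+\sum_{j<m}r^jA\big(M^{m-1-j}u\big).
\]
The functions $M^iu$ with $i<m$ are tempered, uniformly in $f$. The right side is therefore locally Lipschitz with a tempered gradient, again uniformly in $f$. Since $1-r^m\ge1-\lambda$ and $\nabla r$ is tempered, the same holds for $u$.
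\end{proof}

\begin{thebibliography}{99}
\bibitem{barbour} A. D. Barbour. Stein's method and Poisson process convergence. \emph{J. Appl. Probab.}, 25A:175--184, 1988.
\bibitem{barp} A. Barp, C.-J. Simon-Gabriel, M. Girolami, and L. Mackey. Targeted separation and convergence with kernel discrepancies. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{bax} P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.}, 15:700--738, 2005.
\bibitem{bw} J. Block and S. Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. \emph{J. Amer. Math. Soc.}, 5:907--918, 1992.
\bibitem{brunswic} L. Brunswic. Universality and convergence of generative flows. arXiv:2610.05490, 2026.
\bibitem{gm} J. Gorham and L. Mackey. Measuring sample quality with kernels. In \emph{International Conference on Machine Learning}, 2017.
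\bibitem{gretton} A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773, 2012.
\bibitem{hsr} L. Hodgkinson, R. Salomone, and F. Roosta. The reproducing Stein kernel approach for post-hoc corrected sampling. arXiv:2001.09266, 2020.
\bibitem{jh} S. F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.}, 85:341--361, 2000.
\bibitem{ls} G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.}, 309:557--580, 1988.
\bibitem{lwz} L. Li, Z. Wang, and L. Zhang. A generative sampler for distributions with possible discrete parameter based on reversibility. arXiv:2603.09251, 2026.
\bibitem{noe} F. No\'e, S. Olsson, J. K\"ohler, and H. Wu. Boltzmann generators: sampling equilibrium states of many-body systems with deep learning. \emph{Science}, 365:eaaw1147, 2019.
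\bibitem{sg} C.-J. Simon-Gabriel, A. Barp, B. Sch\"olkopf, and L. Mackey. Metrizing weak convergence with maximum mean discrepancies. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{stein} C. Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
\bibitem{strang} G. Strang. Maximal flow through a domain. \emph{Math. Programming}, 26:123--143, 1983.
\bibitem{tref} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{vg} T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{wu} D. Wu, L. Wang, and P. Zhang. Solving statistical mechanics using variational autoregressive networks. \emph{Phys. Rev. Lett.}, 122:080602, 2019.
\end{thebibliography}

\end{document}
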